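\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Dgm}{Dgm}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Ind}{Ind}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathsf T}

\title{Realising Multiscale Clustering Filtrations\\ with Interactions of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiscale clustering is a sequence of partitions that need not be nested. The $k$-dimensional homology classes of its Multiscale Clustering Filtration (MCF) are called $k$-conflicts and are read as higher-order inconsistencies between clusters. We ask how many clusters must interact jointly to produce them. The \emph{interaction order} is the least $b$ such that every intersection of clusters is already the intersection of at most $b$ of them. We prove that order five is universal. For every sequence of partitions there is a coarse-graining sequence of order at most five whose MCF has the same homotopy type, compatibly across scales, outside a set of scales of arbitrarily small length. Hence sequences of order five approximate every MCF persistence diagram in every Wasserstein distance, and every finite complex is homotopy equivalent to the nerve of a finite set system with comatching number at most five. Order two does not realise all homotopy types. Conversely, we prove that a $k$-conflict among $M\ge4$ partitions forces $k+2\le16b^2\log_2\log_2M$. The dimension of a conflict therefore certifies a high order of interaction only together with a bound on the number of partitions, and the dependence on that number is at most doubly logarithmic.
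\end{abstract}

\section{Introduction}

Clustering methods with a resolution parameter return a partition at every scale, and these partitions often fail to form a hierarchy. \citet{sb23} proposed to study such a sequence through the persistent homology of its \emph{Multiscale Clustering Filtration} (MCF), which accumulates one solid simplex for each cluster. The case for the MCF rests largely on its homology in dimensions $k\ge1$. These \emph{$k$-conflicts} are interpreted as inconsistencies of higher order, with larger $k$ indicating that more clusters take part. In support of this reading, Schindler and Barahona proved that a $k$-conflict requires $k+1$ mutually non-nested clusters with a common element. They left open which further intersection patterns lie behind $k$-conflicts.

Many clusters can share an element without interacting jointly. For instance, among any number of intervals on a line, two determine the common intersection. The result above thus does not decide whether complicated topology needs interactions of high order. Here we decide this question.

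\subsection{Problem Definition}

We follow the notation of \citet{sb23}. A \emph{sequence of partitions} $\theta$ assigns a partition $\theta(t)$ of a finite set to each scale $t\ge t_1$ and changes only at $t_1<\dots<t_M$. It is \emph{coarse-graining} if the number of clusters never increases. Writing $\Delta C$ for the solid simplex on $C$, its MCF is $\mathcal M_\theta=(K_\theta^t)_{t\ge t_1}$ with
\[
K^t_\theta=\bigcup_{t_1\le s\le t}\ \bigcup_{C\in\theta(s)}\Delta C .
\]
For a fixed field, $\beta_k^\theta(t)$ denotes the $k$-th Betti number of $K^t_\theta$, $\Dgm_k(\mathcal M_\theta)$ the persistence diagram, and $d_{W,q}$ the $q$-Wasserstein distance. The sequence has a \emph{$k$-conflict}, $k\ge1$, if $\beta_k^\theta(t)>0$ for some $t$.

\begin{definition}[Interaction order]
A \emph{comatching} of size $r$ in a family of sets $\cC$ consists of members $C_1,\dots,C_r$ and points $x_1,\dots,x_r$ such that $x_i\in C_j$ if and only if $i\ne j$. The \emph{interaction order} $b(\cC)$, or simply the \emph{order}, is the largest size of a comatching. We write $b(\theta)$ for the order of the family of all clusters of $\theta$.
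\end{definition}

A comatching is a group of clusters in which every member is needed to determine the intersection. Our goal is to find out which topological features of the MCF force $b(\theta)$ to be large.

\subsection{Contributions and Outline}

Section~\ref{sec:order} relates the interaction order to contingency tables. Section~\ref{sec:universal} proves our main result, Theorem~\ref{thm:main}: the homotopy types in any MCF, together with the maps between them, can be reproduced with order at most five. No Betti number, torsion subgroup, cup product or homotopy group forces a larger order, and neither does any continuous statistic of the persistence diagrams (Corollary~\ref{cor:dense}). Section~\ref{sec:converse} proves a converse in which the number of partitions appears only through $\log\log M$ (Theorem~\ref{thm:converse}). Section~\ref{sec:discussion} shows that five cannot be replaced by two. Longer proofs are given in Appendix~\ref{appx:proofs}.

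\subsection{Related Work}

\citet{sb25} extended the MCF to a bifiltration and described the patterns behind conflicts between two consecutive partitions. The interaction order is known elsewhere as the comatching number \citep{pyz} and is closely related to breadth and to the strong Helly number \citep{chjl}. The closest earlier result we know is due to \citet[Proposition~4.2]{pyz}, who constructed set systems of order at most $2d$ whose nerves are not $(3d-1)$-Leray. This separates order from homological dimension by a constant factor. We fix the order and prescribe the entire homotopy type.

Our starting point is a simplicial version of the cube construction of \citet{danzer} and \citet{davis}, whose homology splits as described by \citet{bbcg}. \citet{osajda} iterated a construction of this kind to obtain hyperbolic Coxeter groups of large dimension, first found by \citet{js}. Such iterations create much surplus homology, and our main task is to remove all of it in finitely many steps while keeping the order bounded. For this we borrow the use of stable freeness from the finiteness theory of \citet{wall}.

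The converse can be phrased as a bound on the regularity of a bipartite graph in terms of its induced matching number. For general graphs with induced matching number one, \citet{dhs} proved a logarithmic bound, and \citet{ckv} proved a doubly logarithmic bound under a Cohen--Macaulay hypothesis. We treat bipartite graphs with any induced matching number. Our proof uses the reweighting method of \citet{cw} and the sampling argument of \citet{dudley}.

\section{The Interaction Order of a Multiscale Clustering}\label{sec:order}

A \emph{set system} is a family $\cC$ of subsets, called clusters, that covers a non-empty finite set. Its complex is $K(\cC):=\bigcup_{C\in\cC}\Delta C$, which is homotopy equivalent to the nerve of $\cC$. We write $h(A)$ for the reduced integral homology of a complex $A$, taken in all degrees. We use the nerve, carrier and gluing lemmas and the theorems of Hurewicz and Whitehead in their standard forms \citep{bjorner,hatcher}.

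\begin{proposition}\label{prop:tables}
Let $b\ge1$. Then $b(\cC)\le b$ if and only if every intersection of clusters equals the intersection of at most $b$ of them.
\end{proposition}
\begin{proof}
Omitting $C_i$ changes $C_1\cap\dots\cap C_r$ exactly when some point $x_i$ lies in all the other clusters and not in $C_i$. So a subfamily from which no member can be omitted is the same as the family of clusters of a comatching.
\end{proof}

If $b(\theta)\le b$, each entry of the joint contingency table of any number of partitions in $\theta$ is therefore the minimum of the corresponding entries in the tables of at most $b$ of them.

\begin{example}[Running example]\label{ex:running}
Let $\theta_N$ consist of the $N\ge3$ bipartitions of $\{1,\dots,N\}$ that separate one element from the rest. Its large clusters form a comatching, so $b(\theta_N)=N$. Its MCF ends with the boundary of a simplex, which gives an $(N-2)$-conflict. Here order and dimension grow together.
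\end{example}

We often use that in a comatching of size at least three, any two points lie in a common cluster of the comatching.

\begin{lemma}\label{lem:basic}
Let $r\ge2$. The property $b(\cC)\le r$ is preserved by
\begin{enumerate}
\item discarding clusters, or intersecting all clusters with one fixed set;
\item adding clusters with fewer than $r$ elements;
\item gluing two set systems with this property at a single point.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is immediate. Every cluster in a comatching of size $r+1$ has at least $r$ elements, which gives the second. For the third, any two points of such a comatching share a cluster, so all its points lie in one of the two systems. Each of its clusters contains two of these points and hence belongs to the same system.
\end{proof}

We call $K(\cC)$ a \emph{pairwise complex} if $b(\cC)\le2$. In this case we always include the empty set and the singletons in $\cC$.

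\section{Universality of Order Five}\label{sec:universal}

\begin{theorem}[Universality]\label{thm:main}
Let $\theta$ be a sequence of partitions with change points $t_1<\dots<t_M$, and put $t_{M+1}:=\infty$. There are finite complexes $K_1\subseteq\dots\subseteq K_M$ and, for every sufficiently small $\delta>0$, a coarse-graining sequence of partitions $\eta=\eta_\delta$ on $[t_1,\infty)$ with $b(\eta)\le5$ that admits homotopy equivalences
\[
K^t_\eta\ \xleftarrow{\ \simeq\ }\ K_m\ \xrightarrow{\ \simeq\ }\ K^t_\theta
\qquad\text{for all } m \text{ and } t\in[t_m+\delta,t_{m+1}).
\]
These equivalences commute with the inclusions. The ground set of $\eta_\delta$ does not depend on $\delta$.
\end{theorem}

\begin{corollary}\label{cor:dense}
For every field, every $k\ge0$ and every $1\le q\le\infty$,
\[
d_{W,q}\big(\Dgm_k(\mathcal M_{\eta_\delta}),\Dgm_k(\mathcal M_\theta)\big)\to0
\quad\text{and}\quad
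\int_{t_1}^\infty\big|\beta_k^{\eta_\delta}(t)-\beta_k^\theta(t)\big|\,dt\to0
\qquad(\delta\to0).
\]
In particular, a Wasserstein-continuous function of the MCF persistence diagrams that is always a lower bound for the interaction order never exceeds five.
\end{corollary}
\begin{proof}
In the construction below, all change points of $\eta_\delta$ lie in the intervals $[t_m,t_m+\delta)$. Moving them to $t_m$ moves each birth and death by less than $\delta$, and by Theorem~\ref{thm:main} it produces the diagrams of $\theta$. The number of points in the diagrams and the Betti numbers are bounded independently of $\delta$, since the ground set is fixed.
\end{proof}

Let $V$ be the ground set of $\theta$, with a fixed linear order. Throughout this section, $\sigma$ and $\tau$ denote non-empty subsets of $V$. We will replace each simplex $\Delta\sigma$ by a finite contractible complex of small order. We first build pairwise complexes that fit together correctly but have surplus homology, then split that homology into independent pieces, and finally remove all pieces at once. Removing them one dimension at a time would let the order grow with every round.

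\subsection{The Cube Construction}

\begin{definition}[Cube construction]
Let $A$ be a complex with vertex set $X$. For a non-empty $S\subseteq2^X$, put $\var S:=\bigcup S\setminus\bigcap S$. The complex $D(A)$ has vertex set $2^X$, and $S$ is a simplex if $\var S$ is empty or a simplex of $A$. The complex $W(A)$ is obtained from $D(A)$ by deleting the vertex $\emptyset$.
\end{definition}

Both complexes are connected, because adding one element to a subset moves along an edge. The maps $x\mapsto x\cup J$ and $x\mapsto x\cap J$ are simplicial on $D(A)$ for every $J\subseteq X$. A simplicial map $\varphi\colon A\to A'$ induces the simplicial map $x\mapsto\varphi(x)$ from $(D(A),W(A))$ to $(D(A'),W(A'))$, since $\var\varphi(S)\subseteq\varphi(\var S)$. If $A=K(\cC)$, then $D(A)$ is the complex of the clusters
\begin{equation}\label{eq:subcubes}
[a,C]:=\{x\subseteq X\mid x\setminus C=a\},\qquad C\in\cC,\quad a\subseteq X\setminus C .
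\end{equation}

\begin{lemma}\label{lem:cubeorder}
If $b(\cC)\le2$, then the family \eqref{eq:subcubes} has order at most two. Hence $D(A)$ and $W(A)$ are pairwise whenever $A$ is.
\end{lemma}
\begin{proof}
Suppose that $x_j$ and $[a_j,C_j]$, $j=1,2,3$, form a comatching. For each $j$ there is a coordinate $v_j\notin C_j$ in which $x_j$ differs from $a_j$, and so from the other two points. If $\{i,j,l\}=\{1,2,3\}$, then $x_i$ and $x_j$ both lie in $[a_l,C_l]$, which forces $v_j\in C_l$. Thus the $v_j$ and $C_j$ form a comatching of size three in $\cC$.
\end{proof}

\begin{lemma}\label{lem:split}
The map $\iota\colon h(W(A))\to h(D(A))$ induced by inclusion has a left inverse $R$ that is an integer combination of maps induced by simplicial maps. Its cokernel is isomorphic to $h(A)$ with degrees raised by one, naturally in $A$.
\end{lemma}
\begin{proof}
Put $u_J(x):=x\cup J$ and $R:=\sum_{\emptyset\ne J\subseteq X}(-1)^{|J|+1}(u_J)_*$. On the chains of $W(A)$, the operator $1-R\iota$ is the product of the commuting operators $1-u_{\{v\}}$, $v\in X$. It therefore annihilates every simplex $S$ with $\bigcap S\ne\emptyset$.

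Every homology class of $W(A)$ is represented by such simplices. Indeed, $S\mapsto\bigcup S$ defines a simplicial map from the barycentric subdivision of $W(A)$ to $W(A)$ whose image simplices are chains of non-empty sets. It is homotopic to the identity, as both maps are carried by the solid simplices on $\{x\ne\emptyset\mid\bigcap S\subseteq x\subseteq\bigcup S\}$. Hence $R\iota=1$ on homology.

The cokernel of $\iota$ is thus $H_*(D(A),W(A))$. By excision, this is the shifted reduced homology of the link of $\emptyset$, which consists of those $S$ in $W(A)$ with $\bigcup S\in A$. The natural map $v\mapsto\{v\}$ from $A$ to this link is a homotopy equivalence: choosing an element of each set gives a retraction that is contiguous to the identity.
\end{proof}

\subsection{Splitting the Surplus Homology}\label{sec:surplus}

A set system on $X$ is \emph{labelled} if each point $x$ has a non-empty \emph{support} $s(x)\subseteq V$. We put $X_\sigma:=\{x\mid s(x)\subseteq\sigma\}$, and a subscript $\sigma$ on the complex of the system denotes the subcomplex induced on $X_\sigma$.

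\begin{proposition}\label{prop:free}
There is a labelled set system $\cB$ of order at most two, with complex $B$, and for each $\tau$ a pairwise complex $Z^\tau$ and a map $\alpha_\tau\colon h(Z^\tau)\to h(B_\tau)$, such that:
\begin{enumerate}
\item each $B_\sigma$ is non-empty and connected, and $C\cap X_\sigma\in\cB$ for all $C\in\cB$;
\item each $\alpha_\tau$ is an integer combination of maps induced by simplicial maps $Z^\tau\to B_\tau$;
\item for each $\sigma$, the $\alpha_\tau$ induce an isomorphism $\bigoplus_{\tau\subseteq\sigma}h(Z^\tau)\to h(B_\sigma)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{appx:free}. The idea is that, by Lemma~\ref{lem:split}, applying $W$ replaces the diagram of homology groups by a shifted syzygy. Starting from the discrete set $V$, the syzygies become stably free after $|V|$ steps.
\end{proof}

\subsection{Construction of Contractible Cells}

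Add a disjoint copy of $V$ to the points of $B$, with $s(v):=\{v\}$, and call all these points \emph{base points}. The clusters
\begin{equation}\tag{I}
C\cup\{v\},\qquad C\in\cB,\ v\in V,
\end{equation}
define the join $B*V$ of $B$ with the discrete set $V$. They have order at most three. Indeed, a comatching has at most two points in $B$, and if its size is at least three it has at most one point in $V$.

Let $v_\tau:=\min\tau$. For every pair $e=(\tau,w)$ with $w\in V\setminus\{v_\tau\}$ we attach one cone. Write $\alpha_\tau=\sum_{i=1}^n\epsilon_i(\varphi_i)_*$ with $n\ge1$ and $\epsilon_i=\pm1$, and let $\kappa\colon Z^\tau\to B_\tau$ be a constant map. The points of the complex $E_e$ are the pairs $(z,l)$, where $z$ is a point of $Z^\tau$ and $l\in\{0,\dots,4n\}$ is its \emph{level}. Its clusters are the sets $C\times\{l-1,l\}$ for clusters $C$ of $Z^\tau$, the whole of level $0$, and the whole of level $4n$. Thus $E_e$ is a cylinder over $Z^\tau$ with both ends filled, a model of the suspension of $Z^\tau$.

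The clusters of $E_e$ have order at most three. In a comatching of size at least three, all points lie on two consecutive levels. At most two points are excluded from their clusters by the first coordinate. At most one is excluded by its level, because that puts all other points on the other level.

Define a simplicial map $\psi_e\colon E_e\to B_\tau*\{v_\tau,w\}$ by using, on the levels $4i-4,\dots,4i$, the five maps
\[
v_\tau,\ \varphi_i,\ w,\ \kappa,\ v_\tau\quad\text{if }\epsilon_i=1,
\qquad\qquad
v_\tau,\ \kappa,\ w,\ \varphi_i,\ v_\tau\quad\text{if }\epsilon_i=-1,
\]
where $v_\tau$ and $w$ stand for constant maps. Take a new point $p_e$. The points of $E_e$ and $p_e$ are the \emph{private points} of $e$ and have support $\tau\cup\{w\}$. The clusters belonging to $e$ are
\begin{align}
&Q\cup\psi_e^{-1}(Q), && Q=C\cup\{u\},\quad C\in\cB,\ C\subseteq X_\tau,\ u\in\{v_\tau,w\},\tag{II}\\
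&F\cup\{p_e\}, && F\text{ a cluster of }E_e.\tag{III}
\end{align}
Let $\cC$ consist of all clusters of types (I)--(III), and put $K:=K(\cC)$.

\begin{proposition}\label{prop:five}
The family $\cC$ has order at most five.
\end{proposition}
\begin{proof}
Suppose that there is a comatching of size six. Every cluster meets the base points in a set of type (I) or not at all. Hence at most three of the six points are base points, and at least three are private. Any two of these share a cluster, so they are private to the same $e$. Each of the six clusters contains one of them and therefore belongs to $e$.

Clusters of type (II) are preimages of clusters of type (I) under $\psi_e$, extended by the identity on base points, so at most three have this type. At most three have type (III), by the bound for $E_e$. There are thus three of each type. Every point then lies in clusters of both types and is a point of $E_e$. Any two points share a cluster of type (III), so all six lie on two consecutive levels.

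Since $b(\cB)\le2$, one of the three points matched with clusters of type (II) is mapped into $V$. This point lies on the even level, where $\psi_e$ is constant, so its cluster misses that level entirely. The other five points therefore lie on the odd level. The three clusters of type (III) now give a comatching of size three in $Z^\tau$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:cells}
Each $K_\sigma$ is contractible and equals the union of the simplices $\Delta C$ with $C\in\cC$, $C\subseteq X_\sigma$.
\end{proposition}
\begin{proof}
If a simplex of $K_\sigma$ contains a private point of $e=(\tau,w)$, then it lies in a cluster of $e$, and all clusters of $e$ lie in $X_{\tau\cup\{w\}}\subseteq X_\sigma$. Any other simplex lies in the join $B_\sigma*\sigma$ with the discrete set $\sigma$. By Proposition~\ref{prop:free}(1), it lies in a cluster of type (I) inside $X_\sigma$. This proves the second claim.

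For each $e$, the clusters of type (II) span a complex that contains $E_e$ and deformation retracts onto $B_\tau*\{v_\tau,w\}$ along $\psi_e$. The clusters of type (III) attach a cone along $E_e$. Up to homotopy, $K_\sigma$ is therefore obtained from $B_\sigma*\sigma$ by attaching a cone along $\psi_e$ for every $e=(\tau,w)$ with $\tau\cup\{w\}\subseteq\sigma$.

Let $z$ be a reduced cycle of $Z^\tau$. Its suspension in $E_e$ is a sum of chains joining the copies of $z$ on consecutive levels, together with a filling at each end. The map $\psi_e$ sends the two fillings to zero and every other summand into one of the cones $v_\tau*B_\tau$ and $w*B_\tau$. In a cone, a chain is determined up to boundaries by its own boundary. As constant maps send $z$ to zero, the image of the suspension of $z$ is homologous to
\[
\sum_{i}\epsilon_i\,(v_\tau-w)*\varphi_i(z),\qquad\text{which represents }(v_\tau-w)*\alpha_\tau[z].
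\]
Now $h(B_\sigma*\sigma)$ is $\tilde H_0(\sigma)\otimes h(B_\sigma)$ with degrees raised by one. For each $\tau\subseteq\sigma$, the elements $v_\tau-w$ with $w\in\sigma\setminus\{v_\tau\}$ form a basis of $\tilde H_0(\sigma)$. By Proposition~\ref{prop:free}(3), the attaching maps thus induce an isomorphism $\bigoplus_eh(E_e)\to h(B_\sigma*\sigma)$, and $K_\sigma$ is acyclic.

Finally, $B_\sigma*\sigma$ is simply connected because $B_\sigma$ is connected. Attaching cones over the connected complexes $E_e$ preserves this, so $K_\sigma$ is contractible.
\end{proof}

\begin{corollary}\label{cor:complex}
For every subcomplex $Y\subseteq\Delta V$, the complex $K_Y:=\bigcup_{\sigma\in Y}K_\sigma$ is spanned by a subfamily of $\cC$, and $g(x):=\min s(x)$ defines a homotopy equivalence $K_Y\to Y$. In particular, every finite complex is homotopy equivalent to the nerve of a finite set system of order at most five.
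\end{corollary}
\begin{proof}
The map $g$ sends the contractible complex $K_\sigma$ into $\Delta\sigma$. If $\sigma$ is maximal in $Y$, then $K_Y$ is the union of $K_{Y\setminus\{\sigma\}}$ and $K_\sigma$, which meet in $K_{\partial\sigma}$. The claim follows from the gluing lemma by induction on the number of simplices.
\end{proof}

\subsection{From Cells to Sequences of Partitions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Y_m:=K_\theta^{t_m}$ and $K_m:=K_{Y_m}$. Corollary~\ref{cor:complex} gives the equivalences $K_m\to Y_m$. Let $X$ be the vertex set of $K_M$.

In an MCF all vertices are present from the start, so we tie down those that are needed only later. Every component of $K_m$ contains a point of $V\subseteq K_1$. For $m\ge2$ and each vertex of $K_m$ outside $K_{m-1}$, choose the first edge of a shortest path in $K_m$ from that vertex to $K_{m-1}$. Let $\Phi$ be the graph formed by all chosen edges. Then $K_m\cup\Phi$ has vertex set $X$. It collapses onto $K_m$ by removing the later vertices in decreasing order of stage and then of distance.

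Let $\eta(t_1)$ be the partition into singletons. During $(t_m,t_m+\delta)$, let $\eta$ run through the non-empty clusters of $\cC$ that span $K_m$, one at a time, with all other points as singletons. For $m=1$, also run through the edges of $\Phi$. Then $K^t_\eta=K_m\cup\Phi$ for $t\in[t_m+\delta,t_{m+1})$, and $b(\eta)\le5$ by Proposition~\ref{prop:five} and Lemma~\ref{lem:basic}.

It remains to make $\eta$ coarse-graining. List its partitions after $t_1$ as $\pi_1,\dots,\pi_P$, where we insert two partitions into singletons as $\pi_1$ and $\pi_2$. Put $\ell_j:=j(2|X|+1)$, fix $y_0\in X$, and add new points $y_1,\dots,y_{\ell_P}$, which are singletons at $t_1$. Extend $\pi_j$ by the cluster $\{y_1,\dots,y_{\ell_j}\}$ and by grouping the remaining new points into consecutive pairs, with possibly one left over. In $\pi_1$, add $y_0$ to the long cluster.

The number of new clusters falls by at least $|X|$ at each step, so the total never increases. The new clusters are intervals of the path $y_0,y_1,\dots$ and have order at most two, so Lemma~\ref{lem:basic} preserves the bound of five. Since $\ell_1$ and $\ell_2$ have different parities, every edge of the path is present from $\pi_2$ onwards. From then on, the new clusters span a contractible complex attached at $y_0$, which does not affect the equivalences.
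\end{proof}

\begin{example}
Applied to $\theta_N$ from Example~\ref{ex:running}, Theorem~\ref{thm:main} gives a sequence of order at most five whose final complex is homotopy equivalent to the sphere $S^{N-2}$. That complex has a single conflict, in dimension $N-2$, and none in any lower dimension.
\end{example}

\section{The Interaction Order Forced by a Conflict}\label{sec:converse}

The construction above takes $|V|$ successive power sets, so it uses a very large number of partitions. We now show that at least doubly exponential growth is unavoidable.

\begin{theorem}\label{thm:converse}
Let $\theta$ have $M$ change points and interaction order $b$. If $\theta$ has a $k$-conflict over some field, then
\begin{equation}\label{eq:first}
2^{k+1}\le\sum_{j=0}^b\binom Mj,
\end{equation}
and for $M\ge4$,
\begin{equation}\label{eq:second}
k+2\le16\,b^2\log_2\log_2M .
\end{equation}
\end{theorem}
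\begin{proof}
See Appendix~\ref{appx:converse}.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:first} is a counting bound in the spirit of \citet{meshulam}. It is attained by $M$ independent bipartitions, for which $b=M$ and $k=M-1$, and it is the more useful of the two for small $M$. Inequality~\eqref{eq:second} shows that a $k$-conflict of order $b$ needs at least $2^{2^{(k+2)/(16b^2)}}$ partitions. By Theorem~\ref{thm:main}, no bound on $k$ in terms of $b$ alone is possible.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to Pairwise Interactions}\label{sec:two}

\citet{sb23} showed that comparisons of consecutive partitions can miss conflicts. Our results address the reverse inference, from conflicts to the order of the interactions behind them. The topology does contain some information of this kind, because it can rule out order two.

\begin{proposition}\label{prop:two}
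A simply connected pairwise complex is contractible. In particular, $K_\theta^t\simeq S^2$ implies $b(\theta)\ge3$.
\end{proposition}
\begin{proof}
This follows from results of \citet{hoda} and \citet{bandelt}, see Appendix~\ref{appx:two}.
\end{proof}

\subsection{Comparison to Kan--Thurston Theorems}

\citet{kt} showed that aspherical spaces realise the homology of every connected space, and \citet{leary} did so with locally CAT(0) cubical complexes. Corollary~\ref{cor:complex} similarly imposes a strong local condition without restricting global topology. Our cells are contractible as well as finite, so the homotopy type is preserved. The absence of surplus homology matters for the MCF, because Betti curves and Wasserstein distances with $q<\infty$ are sensitive to large numbers of short-lived classes.

\section{Conclusion and Future Work}

We have shown that interactions among at most five clusters produce every filtered homotopy type that an MCF can have. Conflicts of high dimension nevertheless force interactions of high order unless the number of partitions is doubly exponential.

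Two quantitative questions remain open. The smallest universal order is three, four or five, and we have not determined which. For fixed order, the number of partitions needed for a $k$-conflict lies between the double exponential of Theorem~\ref{thm:converse} and the tower of exponentials given by our construction, and we have not closed this gap.

\appendix
\section{Proofs of Theoretical Results}\label{appx:proofs}

\subsection{Proofs for Section~\ref{sec:surplus}}\label{appx:free}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
To obtain property (2), we work in a category that only contains maps of the required kind.

\medskip\noindent\textbf{Step 1: The category.}
Let $\cH$ have one object $h(A)$ for each pairwise complex $A$. Its morphisms $h(A)\to h(A')$ are the homomorphisms that are integer combinations of maps induced by simplicial maps $A\to A'$. By Lemma~\ref{lem:basic}, the wedge $A\vee A'$ is pairwise. The two inclusions and the two collapsing maps make $h(A\vee A')$ a direct sum in $\cH$, so $\cH$ is additive. Let $\widehat\cH$ be its idempotent completion, in which every idempotent morphism has an image. Morphisms of $\widehat\cH$ are still determined by the underlying homomorphisms of groups. All isomorphisms below are taken in $\widehat\cH$.

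Call an object $P$ \emph{admissible} if $P\oplus h(A)\cong h(A')$ for some connected pairwise complexes $A$ and $A'$. Direct sums of admissible objects are admissible. If $Q$ and $P\oplus Q$ are admissible, then so is $P$: from $Q\oplus h(A)\cong h(A')$ we see that $P\oplus h(A')$ is admissible.

\medskip\noindent\textbf{Step 2: A suspension functor.}
With $\iota$ and $R$ from Lemma~\ref{lem:split}, let $\T h(A)$ be the image of the idempotent $1-\iota R$. By Lemmas~\ref{lem:cubeorder} and~\ref{lem:split},
\begin{equation}\label{eq:ses}
0\to h(W(A))\to h(D(A))\to\T h(A)\to0
\end{equation}
is a split exact sequence in $\widehat\cH$. A simplicial map $\varphi\colon A\to A'$ induces a morphism of these sequences. On underlying groups, its last component is $\varphi_*$ with degrees raised by one. Hence $\T$ is well defined on integer combinations and is an additive functor $\cH\to\widehat\cH$. We extend it to $\widehat\cH$. By \eqref{eq:ses}, $\T h(A)$ is admissible for every pairwise $A$, connected or not. By Step~1, $\T$ then preserves admissibility.

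\medskip\noindent\textbf{Step 3: Free diagrams.}
A \emph{diagram} is a functor from the non-empty subsets of $V$, ordered by inclusion, to $\widehat\cH$. It is \emph{free} if it is isomorphic to $\sigma\mapsto\bigoplus_{\tau\subseteq\sigma}P_\tau$ with all $P_\tau$ admissible. We write $G\sim G'$ if $G\oplus F\cong G'\oplus F'$ for some free $F$ and $F'$. A \emph{presentation} of $G$ is a sequence of diagrams $0\to Q\to F\to G\to0$ with $F$ free that is split exact at each $\sigma$. The splittings need not be natural. The functor $\T$ preserves free diagrams and the relation $\sim$.

We need Schanuel's lemma in the following form: if $G\sim G'$ have presentations with kernels $Q$ and $Q'$, then $Q\sim Q'$. After adding free summands, we may assume that $G=G'$, with maps $p\colon F\to G$ and $p'\colon F'\to G$. A morphism from a free diagram to $G$ is the same as a family of morphisms $P_\tau\to G(\tau)$. As $p$ splits at each $\tau$, there is a morphism $\lambda\colon F'\to F$ with $p\lambda=p'$. The automorphism $(a,a')\mapsto(a+\lambda a',a')$ of $F\oplus F'$ identifies the kernel of $(p,p')$ with $Q\oplus F'$. By symmetry, this kernel is also isomorphic to $Q'\oplus F$.

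\medskip\noindent\textbf{Step 4: Iterating the cube construction.}
Let $A^0$ be the discrete complex on $V$ with $s(v):=\{v\}$. Let $A^{n+1}:=W(A^n)$ with $s(x):=\bigcup_{y\in x}s(y)$, using the clusters \eqref{eq:subcubes}. Then $A^{n+1}_\sigma=W(A^n_\sigma)$. Restricting $[a,C]$ to the points supported in $\sigma$ gives either the empty set or $[a,C\cap X_\sigma]$. By induction, the clusters of each $A^n$ are closed under such restrictions. Put $G_n(\sigma):=h(A^n_\sigma)$.

We claim that $F_n(\sigma):=h(D(A^n_\sigma))$ is free. Let $X$ be the vertex set of $A^n$, and let $p_J$ be the endomorphism of $h(D(A^n))$ induced by $x\mapsto x\cap J$. Since $p_Jp_{J'}=p_{J\cap J'}$, the morphisms
\[
e_I:=\prod_{y\in I}\big(1-p_{X\setminus\{y\}}\big)\prod_{y\notin I}p_{X\setminus\{y\}},\qquad I\subseteq X,
\]
are orthogonal idempotents with $p_J=\sum_{I\subseteq J}e_I$ and $e_\emptyset=0$. Let $P_I$ be the image of $e_I$, and let $A^n[J]$ be the subcomplex induced on $J\neq\emptyset$. The image of $p_J$ is $h(D(A^n[J]))$, so
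\[
h(D(A^n[J]))\cong\bigoplus_{\emptyset\ne I\subseteq J}P_I ,
\]
compatibly with inclusions of the sets $J$. By Step~1 and induction on $|I|$, each $P_I$ is admissible. Moreover, $I\subseteq X_\sigma$ holds exactly when $\bigcup_{y\in I}s(y)\subseteq\sigma$. Grouping the $P_I$ by this union proves the claim. Thus \eqref{eq:ses} gives a presentation
\begin{equation}\label{eq:pres1}
0\to G_{n+1}\to F_n\to\T G_n\to0 .
\end{equation}

\medskip\noindent\textbf{Step 5: Comparison with the chains of a simplex.}
A finite discrete complex is a wedge of copies of $S^0$, and $h(S^0)$ has endomorphism ring $\mathbb Z$ in $\cH$. We may therefore regard finitely generated free abelian groups, with all homomorphisms between them, as part of $\cH$. Let $L_n(\sigma)$ be the group of $n$-chains of $\Delta\sigma$, and let $N_n(\sigma)$ be the group of reduced $n$-cycles. Then $G_0\cong N_0$. The sequence $0\to N_{n+1}\to L_{n+1}\to N_n\to0$ is split exact at each $\sigma$, and $L_{n+1}(\sigma)$ has one summand $h(S^0)$ for each $\tau\subseteq\sigma$ of size $n+2$. Hence
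\begin{equation}\label{eq:pres2}
0\to\T^{n+1}N_{n+1}\to\T^{n+1}L_{n+1}\to\T^{n+1}N_n\to0
\end{equation}
is a presentation. Applying Step~3 to \eqref{eq:pres1} and \eqref{eq:pres2} gives $G_n\sim\T^nN_n$ for all $n$, by induction. For $n=|V|$ we have $N_n=0$, so $G_n\oplus F\cong F'$ with $F$ and $F'$ free.

\medskip\noindent\textbf{Step 6: Conclusion.}
Let $P_\tau$ and $P'_\tau$ be the summands of $F$ and $F'$. Choose connected pairwise complexes $A$ and $A'$ such that $P_\tau\oplus h(A)$ and $P'_\tau\oplus h(A')$ are the objects of connected pairwise complexes, and add $h(A\vee A')$ to both summands. We obtain connected pairwise complexes $U^\tau$ and $Z^\tau$ and isomorphisms in $\cH$, natural in $\sigma$,
\[
\bigoplus_{\tau\subseteq\sigma}h(Z^\tau)\ \cong\ h(A^n_\sigma)\oplus\bigoplus_{\tau\subseteq\sigma}h(U^\tau).
\]
Form $B$ by gluing each $U^\tau$ to $A^n$ at one point of $A^n_\tau$, and give its other points the support $\tau$. The order is at most two by Lemma~\ref{lem:basic}. Restricting a cluster of $U^\tau$ to $X_\sigma$ leaves the whole cluster or at most one point, so property (1) holds. The right-hand side above is $h(B_\sigma)$. Let $\alpha_\tau$ be the restriction to $h(Z^\tau)$ of the isomorphism at $\sigma=\tau$. Then (2) holds by the definition of $\cH$, and (3) holds by naturality.
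\end{proof}

\subsection{Proofs for Section~\ref{sec:converse}}\label{appx:converse}

Here homology has coefficients in the given field. For a graph $G$, let $\Ind(G)$ be the complex of independent sets, $N(v)$ the set of neighbours of $v$, and $N[v]:=N(v)\cup\{v\}$. Let $\rho(G)$ be the largest $r$ such that $\tilde H_{r-1}(\Ind(G'))\ne0$ for some induced subgraph $G'$, where the empty graph contributes $r=0$. The exact sequence for deleting a vertex gives
\begin{equation}\label{eq:link}
\tilde H_i(\Ind(G))\ne0\ \Longrightarrow\ \tilde H_i(\Ind(G-v))\ne0\ \text{ or }\ \tilde H_{i-1}(\Ind(G-N[v]))\ne0 .
\end{equation}
If $G$ has an isolated vertex, then $\Ind(G)$ is a cone. Call $G$ \emph{critical} if $\rho(G)\ge1$ and every proper induced subgraph has smaller $\rho$. A critical graph has no isolated vertex, and by \eqref{eq:link},
\begin{equation}\label{eq:critical}
\tilde H_{\rho(G)-2}(\Ind(G-N[v]))\ne0\quad\text{for every vertex }v.
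\end{equation}

Fix $b\ge1$. In the next three lemmas, all graphs are bipartite and have no induced matching with more than $b$ edges. For real $m\ge1$, let $f(m)$ be the largest value of $\rho$ among such graphs with at most $m$ vertices on one side.

\begin{lemma}\label{lem:count}
We have $2^{f(m)}\le\sum_{j=0}^b\binom{\lfloor m\rfloor}j\le(m+1)^b$.
\end{lemma}
\begin{proof}
Let $\mu(G)$ be the number of maximal independent sets. It does not increase on passing to induced subgraphs. For an edge $uv$ we have $\mu(G)\ge\mu(G-N[u])+\mu(G-N[v])$. Passing to a critical subgraph and using \eqref{eq:critical}, we get $\mu(G)\ge2^{\rho(G)}$ by induction. A maximal independent set is determined by $N(S)$, where $S$ is its part on the small side. A minimal subset of $S$ with the same neighbourhood yields an induced matching, so it has at most $b$ elements.
\end{proof}

\begin{lemma}\label{lem:step}
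Let $G$ be critical with $\rho(G)\ge2$ and sides $A$ and $U$. Let $\omega$ be a positive weight on $U$, and let $s\ge1$ be an integer with $|A|>(s+1)^b$. Then there are $x,y\in A$ and $u\in\Gamma:=N(y)\setminus N(x)$ such that
\[
\omega(\Gamma)\le\frac{4b\ln(s+1)}s\,\omega(U)\qquad\text{and}\qquad\rho(G-N[x]-N[u])\ge\rho(G)-2 .
\]
\end{lemma}
\begin{proof}
A set of $b+1$ vertices shattered by the neighbourhoods would give an induced matching with $b+1$ edges. By the lemma of \citet{sauer}, the neighbourhoods therefore have at most $(s+1)^b$ traces on any set of at most $s$ vertices of $U$. Fix $p:=(s+1)^b+1\le(s+1)^{2b}$ vertices of $A$, and draw $s$ vertices of $U$ independently with probabilities proportional to $\omega$. Two of the fixed vertices always have the same trace on the sample. If every two of their neighbourhoods differed in more than a fraction $\varepsilon:=4b\ln(s+1)/s$ of the weight, this would have probability less than $p^2e^{-\varepsilon s}\le1$. So there are distinct $x$ and $y$ satisfying the first inequality.

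The graph $G-N[x]$ has the homology stated in \eqref{eq:critical}, and the neighbourhood of $y$ in it is $\Gamma$. Delete the vertices of $\Gamma$ one at a time. At the end $y$ is isolated, so the homology in degree $\rho(G)-2$ disappears at the deletion of some $u\in\Gamma$. Applying \eqref{eq:link} to that deletion gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:recursion}
If $m\ge m_0:=(16b^2)^{8b}$, then $f(m)\le f(\sqrt m)+16b^2$.
\end{lemma}
\begin{proof}
Put $q:=m^{1/(8b)}\ge16b^2$, $s:=\lfloor q^4\rfloor-1$ and $n:=8b^2+1$. Then $(s+1)^b\le\sqrt m$ and $\varepsilon:=4b\ln(s+1)/s\le32b/q^3$, so that $q\varepsilon n\le288b^3/q^2<2$.

Suppose that $G_1$ has a side $U$ with $|U|\le m$ and that $\rho(G_1)>f(\sqrt m)+16b^2$. Give each vertex of $U$ weight one. For $i=1,\dots,n$, we will have
\[
\rho(G_i)\ge\rho(G_1)-2(i-1)>f(\sqrt m)\ge1 .
\]
Take a critical induced subgraph $G'_i$ of $G_i$ with the same $\rho$. Both its sides have more than $\sqrt m$ vertices. Apply Lemma~\ref{lem:step} to $G'_i$ with the current weights to obtain $x_i$, $y_i$, $\Gamma_i$ and $u_i$. Put $G_{i+1}:=G'_i-N[x_i]-N[u_i]$, and multiply the weights on $\Gamma_i$ by $q$.

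The final weight of $U$ is at most $m(1+q\varepsilon)^n<e^2m<q^{8b+1}$. Hence each vertex lies in at most $8b$ of the sets $\Gamma_i$. Now consider the disjoint edges $y_iu_i$. For $i<j$, the vertex $y_j$ is not adjacent to $u_i$. Also $u_j$ is not adjacent to $x_i$, so it is adjacent to $y_i$ only if $u_j\in\Gamma_i$. Since $u_j\in\Gamma_j$, this happens for at most $8b-1$ indices $i<j$. Greedy colouring therefore divides the $n$ edges into $8b$ induced matchings. One of them has more than $b$ edges, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We first show that
\begin{equation}\label{eq:f}
f(m)+1\le16b^2\log_2\log_2m\qquad\text{for all }m\ge4 .
\end{equation}
For $m\le m_0$, put $\ell:=\log_2m\in[2,16b(2+\log_2b)]$. Lemma~\ref{lem:count} gives $f(m)\le b(\ell+1)$. The inequality $b(\ell+1)+1\le16b^2\log_2\ell$ holds at both ends of the interval, and so throughout by concavity. For $m>m_0$, apply Lemma~\ref{lem:recursion} repeatedly, noting that each square root lowers $\log_2\log_2m$ by one.

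Let $\beta_k^\theta(t)>0$. Let $G$ be the bipartite graph on the elements and the clusters of $\theta$ up to scale $t$, in which $x$ is adjacent to $C$ when $x\notin C$. Its induced matchings are exactly the comatchings. The complex $\Ind(G)$ is the union of the solid simplex on the elements and the union of the stars of the clusters. The latter is contractible by the nerve lemma, since all intersections of these stars are cones. The two parts meet in $K_\theta^t$, so $\Ind(G)$ is homotopy equivalent to the suspension of $K_\theta^t$ \citep[cf.][]{nr}. Thus $\rho(G)\ge k+2$.

Pass to a critical subgraph with the same $\rho$ and delete $N[x]$ for one of its elements $x$. The remaining clusters all contain $x$, so there are at most $M$ of them. By \eqref{eq:critical} we obtain $k+1\le f(M)$. Lemma~\ref{lem:count} now gives \eqref{eq:first}, and \eqref{eq:f} gives \eqref{eq:second}.
\end{proof}

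\subsection{Proofs for Section~\ref{sec:two}}\label{appx:two}

We use the following result \citep[Proposition~1.19]{hoda}. Suppose that every embedded $6$-cycle of a bipartite graph has a diagonal, and that filling all embedded $4$-cycles by squares gives a simply connected complex. Then every isometrically embedded cycle has length four. By \citet{bandelt}, such a graph is \emph{modular}: for any three vertices, some vertex lies on a shortest path between each two of them. The dismantling argument below also goes back to Bandelt.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Consider the incidence graph of points and non-empty clusters. A $6$-cycle without a diagonal would be a comatching of size three. Sending an edge $xy$ of $K(\cC)$ to a path $x,C,y$ is well defined up to homotopy across squares, and it sends triangles to trivial loops. This gives a surjection from $\pi_1(K(\cC))$ onto the fundamental group of the square complex. Hence the graph is modular.

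Fix a point $o$ and a vertex $u$ farthest from it. If their distance is at most one, then $K(\cC)$ is a point. Otherwise, any one or two neighbours of $u$ have a common neighbour nearer to $o$, by modularity. A minimal set of neighbours of $u$ with no common neighbour besides $u$ would thus have at least three members, and would give a comatching of that size. So some other vertex is adjacent to all neighbours of $u$.

If $u$ is a cluster, it is contained in another one. If $u$ is a point, its link in $K(\cC)$ is a cone. In both cases, deleting $u$ preserves the homotopy type and the bound on the order, and we conclude by induction.
\end{proof}

\end{document}
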